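# Which Batch Sizes Suffice for Smooth Non-Convex Compositional Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variance-reduced method for minimizing a composition of two expectations prescribes how many inner and outer components are evaluated in each round. We determine, up to constant factors, which such schedules allow some algorithm to find an $\varepsilon$-stationary point. Every schedule has an explicit *capacity*, and a capacity of order $\varepsilon^{-2}$ is necessary and sufficient, in both the finite-sum and the online case. The lower bound holds for all randomized algorithms. The upper bound uses an extrapolated multiscale estimator, loses no logarithm, and does not need the schedule in advance. As an application, no algorithm can attain the complexity claimed for the optimized batch sizes of SARAH-Compositional. With $N\le\varepsilon^{-4}$ inner and outer components, those batch sizes cost $\Theta(\min\{N^{5/8}\varepsilon^{-2},N^{1/4}\varepsilon^{-3}\})$ oracle calls, and online they cost $\Theta(\varepsilon^{-13/4})$.

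## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1m\sum_{j=1}^mg_j, \tag{1}$$

with smooth, possibly non-convex components $f_i:\mathbb R^l\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^l$. In the online case the averages are expectations.

Yuan, Lian and Liu (2019), cited below as YLL, proposed SARAH-Compositional for (1). It refreshes its estimates with a large batch every $q$ iterations. In between, it uses batches of sizes $S_1,S_2,S_3$ for inner values, inner Jacobians and outer gradients. Its stated Incremental First-order Oracle (IFO) complexity is $O((m+n)^{1/2}\varepsilon^{-2})$, or $O(\varepsilon^{-3})$ online. Zhang and Xiao (2019) obtained the same orders.

A distinctive feature of YLL is that they optimize the three batch sizes. For $m=n=N$, their Corollary 9 recommends

$$q\asymp S_1\asymp S_2\asymp N^{1/2},\qquad S_3\asymp N^{1/4}, \tag{2}$$

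with $O(\varepsilon^{-2})$ iterations. Online, $N$ is replaced by $\varepsilon^{-2}$.

The outer batch in (2) is strikingly small. Lower bounds on the number of calls or of rounds cannot exclude it, since (2) provides enough of both. We therefore ask how far batch sizes can be reduced or rearranged, by any algorithm. We answer this for every pair of inner and outer batch sequences. Table 1 lists some consequences.

| Schedule | Finite-sum, $m=n=N\le\varepsilon^{-4}$ | Online |
|---|---|---|
| (2), as claimed by YLL | $N^{1/2}\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| **(2), with the best algorithm** | $\min\{N^{5/8}\varepsilon^{-2},N^{1/4}\varepsilon^{-3}\}$ | $\varepsilon^{-13/4}$ |
| (2), with $S_3$ raised to $S_1$ | $N^{1/2}\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| Ruler schedule (batch size one in half the rounds) | $N^{1/2}\varepsilon^{-2}$ | $\varepsilon^{-3}$ |

*Table 1: IFO complexities. The last three rows are tight up to constants.*

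**Related Works.** Recursive variance reduction originates with SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). SNVRG (Zhou et al., 2018) nests several scales, with batches growing like the square of the scale. Asi et al. (2021) organize gradient estimates on a binary tree. Our estimator adds delays and extrapolation to these ideas. Its analysis uses the fact that neighboring averages of a sequence are close at most scales, an idea from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

For single-level problems, the lower bounds are $\Omega(\varepsilon^{-2})$ with exact gradients (Carmon et al., 2020), $\Omega(\varepsilon^{-3})$ under mean-squared smoothness (Arjevani et al., 2023), and $\Omega(\sqrt n\,\varepsilon^{-2})$ for individually smooth finite sums (Peng et al., 2026). Our construction is closest to the last. Following Peng et al., it chains hidden directions through a bounded radial map and flat gates, and spreads each direction over all components. It also adapts the noise cutoff of Arjevani et al. The new ingredients are stages sized to fit the schedule, and stages that hide their direction in the *values* of $g$.

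Our model belongs to the graph oracle framework of Woodworth et al. (2018). Tyurin (2024) gives tight bounds for arbitrary computation dynamics under bounded variance, without variance reduction. Tyurin et al. (2024) and Tovmasyan et al. (2026) study variance reduction with heterogeneous workers. None of these works decides whether a given batch sequence suffices for (1).

**Contributions.** First, we prove a lower bound for each schedule under the assumptions of YLL. Second, we give one algorithm that matches it up to a constant on every schedule. Third, we deduce the true cost of (2) and a sharp constraint on the distribution of batch sizes.

**Notational Conventions.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants, including those in $O,\Omega,\Theta,\asymp$, may depend only on the positive parameters $L_f,L_g,M_f,M_g,\Delta$ below. They do not depend on $m,n,H_3,\varepsilon$, the dimensions or the schedule. *Absolute* constants depend on nothing. Intervals of rounds or steps consist of integers.

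**Organization.** §2 gives the model and the algorithm, §3 states the results, and §4 concludes. The theorems and corollaries are proved in §A, and the two key lemmas in §B.

## 2 Batch Schedules for Stochastic Compositional Optimization

**Definition 1 (IFO).** An *inner call* $(j,x)$ returns $g_j(x)$ and $\partial g_j(x)$. An *outer call* $(i,y)$ returns $f_i(y)$ and $\nabla f_i(y)$. For a finite sum the algorithm chooses the index. When $m$ or $n$ is infinite, it may draw a fresh index or reuse one drawn earlier.

**Definition 2 (Schedule).** A schedule is a sequence $(a_t,b_t)_{t=1}^T$ of pairs of nonnegative integers. A randomized algorithm *follows* it if in round $t$ it makes at most $a_t$ inner and $b_t$ outer calls, chosen using only answers from earlier rounds. The schedule is *$\varepsilon$-sufficient* if some such algorithm outputs $\widetilde x$ with $\mathbb E\|\nabla\Phi(\widetilde x)\|^2\le\varepsilon^2$ on every instance, in any dimensions, satisfying the following assumptions.

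**Assumption 3 (Finite gap).** At the initial point $x_0=0$, we have $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 4 (Smoothness and boundedness).** For all indices and arguments,

$$\|\partial g_j(x)\|\le M_g,\qquad\|\partial g_j(x)-\partial g_j(x')\|_F\le L_g\|x-x'\|,$$

$$\|\nabla f_i(y)\|\le M_f,\qquad\|\nabla f_i(y)-\nabla f_i(y')\|\le L_f\|y-y'\|.$$

Thus $\nabla\Phi$ is Lipschitz with constant $L_\Phi=M_fL_g+M_g^2L_f$.

**Assumption 5 (Inner variance).** For some $H_3\in[1,\infty]$ and all $x$, we have $\mathbb E_j\|g_j(x)-g(x)\|^2\le H_3$.

The finite-sum setting of YLL is $H_3=\infty$. Their online setting has $H_3$ fixed, and their other two variance bounds follow from Assumption 4. Requiring $H_3\ge1$ is a choice of units in $\mathbb R^l$. Define the effective sizes

$$\bar m=\min\{m,H_3\varepsilon^{-2}\},\qquad\bar n=\min\{n,\varepsilon^{-2}\}.$$

Throughout we assume $0<\varepsilon\le1$ and $\bar m\le\varepsilon^{-4}$. This covers the regime for which (2) was proposed.

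**Definition 6 (Capacity).** Let $\phi_N(B)=\sqrt B+B/\sqrt N$. For an interval $I$ of rounds, let $a(I)=\sum_{t\in I}a_t$, $b(I)=\sum_{t\in I}b_t$, and

$$\omega(I)=\min\{\phi_{\bar m}(a(I)),\ \phi_{\bar n}(b(I))\}.$$

A choice of *cuts* $0=t_0<\dots<t_K=T+1$ leaves the possibly empty *gaps* $I_\ell=\{t:t_{\ell-1}<t<t_\ell\}$. The capacity is

$$\operatorname{cap}(a,b)=\min_{\text{cuts}}\ \sum_{\ell=1}^K\bigl(1+\omega(I_\ell)\bigr).$$

Capacity measures progress in gradient steps. A cut round counts as one step, however large its batch. A gap is limited by whichever oracle is scarcer in it. The minimum is computable by dynamic programming in $O(T^2)$ operations.

We now describe the estimator used by our algorithm, which we call a *tracker*. It estimates $\bar v(p)=\mathbb E_iv_i(p)$ at steps $p=0,1,\dots,P$. The vectors $v_i(p)$ are determined before step $p$, and evaluating one costs one call.

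The tracker has a refresh size $N$. Let $Q=2^J$ be the least power of two with $Q^2\ge N$. A *refresh* $\widehat R(r)$ is the exact mean $\bar v(r)$ if $N$ equals the number of components. Otherwise it is the mean over $N$ fresh indices. Step $0$ computes $\widehat R(0)$.

A dyadic interval is $I=(r-h,r]$, where $h$ is a power of two dividing $r$. Its parent is the dyadic interval of length $2h$ containing it. Let $I^*$ be the interval of length $2h$ immediately to the left of that parent, and put $A_i(I)=v_i(r)-v_i(r-h)$.

Every dyadic $I\subset(0,\infty)$ with $h\le Q$ has a *job*. Its indices are drawn at step $r$, and it is due at the end of step $r+h-1$. For $h=Q$, the job is $\widehat R(r)$. For $h<Q$, it draws a multiset $\mathcal S_I$ of $h^2$ independent indices and computes

$$\widehat A(I)=\tfrac12\widehat A(I^*)+\frac1{h^2}\sum_{i\in\mathcal S_I}\Bigl(A_i(I)-\tfrac12A_i(I^*)\Bigr). \tag{3}$$

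The starred terms are omitted if $h=Q/2$ or $I^*\subset(-\infty,0]$. Each job needs at most $4h^2$ calls, and $I^*$ is due no later than $I$.

Let $r_j(p)$ be the largest positive multiple $r$ of $2^j$ with $r+2^j-1\le p$, or $0$ if there is none. Then $p=r_0(p)\ge\dots\ge r_J(p)$. For each $j<J$, tile $(r_{j+1}(p),r_j(p)]$ by dyadic intervals of length $2^j$, and let $W(p)$ be the set of all these tiles. The output at step $p$ is

$$\widehat v(p)=\widehat R(r_J(p))+\sum_{I\in W(p)}\widehat A(I). \tag{4}$$

It uses only jobs that are already due.

> **Algorithm 1.** Input: $\eta>0$, $\lambda\ge1$, $P$.
>
> 1. Set $N_g=\min\{m,\lceil\lambda H_3\varepsilon^{-2}\rceil\}$ and $N_f=\min\{n,\lceil\lambda\varepsilon^{-2}\rceil\}$, with associated powers of two $Q_g,Q_f$. Set $\Lambda=6+48\sqrt\lambda$.
> 2. Divide the rounds into *groups*. Group $k$ ends at the first round $\tau_k$ at which the capacity of the rounds so far is at least $1+\Lambda k$.
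> 3. For $p=0,\dots,P$, run three trackers with independent samples:
>    - $y_p$ is the output for $g_j(x_p)$, with refresh size $N_g$;
>    - $w_p$ is the output for $\nabla f_i(y_{p-1})$, with refresh size $N_f$, projected onto the ball of radius $M_f$;
>    - $F_p$ is the output for $\partial g_j(x_p)^\top w_{p-1}$, with refresh size $N_g$.
>
>    Here $y_{-1}=y_0$ and $w_{-1}=w_0$. Update $x_{p+1}=x_p-\eta F_p$.
> 4. Step $0$ makes its inner calls in the first $Q_g$ groups and its outer calls in the next $Q_f$. Each later step occupies one group. Each oracle serves the pending jobs with the shortest intervals first.
> 5. Return a uniformly random element $\widetilde x$ of $x_0,\dots,x_P$.

The algorithm needs to learn $(a_t,b_t)$ only when round $t$ begins.

## 3 Complexity Analysis

**Theorem 7 (Lower bound).** There is a constant $c>0$ with the following property. If $\operatorname{cap}(a,b)\le c\varepsilon^{-2}$, then for every randomized algorithm following the schedule, some instance satisfying Assumptions 3–5 has

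$$\mathbb P\bigl(\|\nabla\Phi(\widetilde x)\|>2\varepsilon\bigr)\ge3/4.$$

In particular, the schedule is not $\varepsilon$-sufficient.

**Theorem 8 (Upper bound).** There are constants $C,\eta,\lambda$ with the following property. If $\operatorname{cap}(a,b)\ge C\varepsilon^{-2}$, then Algorithm 1 with $P=\lceil4\Delta/(\eta\varepsilon^2)\rceil$ follows the schedule and, under Assumptions 3–5, achieves $\mathbb E\|\nabla\Phi(\widetilde x)\|^2\le\varepsilon^2$.

The criterion is compositional in two ways. First, the two batch sequences cannot be judged separately. For example, if all inner calls precede all outer calls, the capacity is at most $2$. Second, the oracles are asymmetric. Bounded derivatives cap the effective outer size at $\varepsilon^{-2}$, but the effective inner size keeps growing with the variance of the inner values.

The extrapolation in (3) is what removes the logarithm. Without the starred terms, the sequence $v_i(p)=pz_i$ incurs one copy of the variance of $z_i$ for each tile in (4). There are at least $J$ tiles once $p\ge2Q$.

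An iteration of SARAH-Compositional is an inner round followed by an outer round. Outside refreshes, these rounds contain $A=2(S_1+S_2)$ and $B=2S_3$ calls.

**Corollary 9 (Periodic refreshes).** Consider $E\ge1$ epochs of $q\ge1$ such iterations, with $A,B\ge1$. Suppose the first iteration of each epoch instead has $\Omega(A+\bar m)$ inner and $\Omega(B+\bar n)$ outer calls. Then

$$\operatorname{cap}(a,b)\asymp E\,\Pi,\qquad\Pi=\min\{q,\ \phi_{\bar m}(qA),\ \phi_{\bar n}(qB)\}.$$

For the batch sizes (2), the shortest $\varepsilon$-sufficient schedule of this form contains

1. $\Theta(\min\{N^{5/8}\varepsilon^{-2},N^{1/4}\varepsilon^{-3}\})$ calls in the finite-sum case $m=n=N\le\varepsilon^{-4}$, $H_3=\infty$;
2. $\Theta(\varepsilon^{-13/4})$ calls in the online case with fixed $H_3$.

The first quantity exceeds $\sqrt N\varepsilon^{-2}$ by the factor $\min\{N^{1/8},(N\varepsilon^4)^{-1/4}\}$. This factor diverges exactly when $1\ll N\ll\varepsilon^{-4}$, the regime in which YLL report a gain. Their Corollary 9 is therefore false, as are their Theorems 6 and 8 for general batch sizes. No change of step size or estimator can repair those statements.

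The error is in their Lemma 13. Its statement divides $M_g^4L_f^2$ and $M_f^2L_g^2$ by $S_1$ and $S_2$, while its proof obtains neither division. Their headline orders remain attainable: raising $S_3$ to the order of $S_1$ in (2) gives $\Pi\asymp q$.

Most batches can nevertheless be very small, provided that batches of intermediate sizes also occur.

**Corollary 10 (Distribution of batch sizes).** For $\varepsilon$ below a constant, every $\varepsilon$-sufficient schedule satisfies

$$\sum_t\min\{a_t,k^2\}=\Omega(k\varepsilon^{-2})\quad(1\le k\le\sqrt{\bar m}),$$

$$\sum_t\min\{b_t,k^2\}=\Omega(k\varepsilon^{-2})\quad(1\le k\le\sqrt{\bar n}).$$

Let $h(t)$ be the largest power of two dividing $t$. For some $T=O(\varepsilon^{-2})$, the *ruler schedule*

$$a_t=\min\{h(t)^2,\lceil\bar m\rceil\},\qquad b_t=\min\{h(t)^2,\lceil\bar n\rceil\}$$

is $\varepsilon$-sufficient and attains all these bounds simultaneously, up to constants.

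The case $k=1$ bounds the number of rounds, and the largest $k$ bounds the number of calls. Schedule (2) passes both tests and fails at intermediate $k$.

## 4 Conclusion

Capacity determines, up to constants, the accuracy that a batch schedule can support. It rules out the small outer batch proposed for SARAH-Compositional and identifies schedules that work with much smaller typical batches. We have not matched the dependence on the five fixed problem parameters. The lower bound also uses high dimension and a schedule fixed in advance, so batch sizes chosen from oracle answers are outside its scope.

## A Detailed Analysis of the Main Theorems

Each theorem rests on one lemma, proved in §B.

**Lemma 11 (Hard instance).** Fix a schedule and cuts, and label each gap inner or outer. Let $B_\ell$ count the calls of the labelled type in $I_\ell$. Let $k_\ell$ be the least power of two with $k_\ell\ge\max\{1,8\sqrt{B_\ell}\}$. Suppose $R\ge M>0$ satisfy

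$$3\sum_\ell k_\ell\le M^2,\qquad k_\ell\le\begin{cases}\min\{M,\sqrt n\}&\text{for outer gaps},\\ \min\{R,\sqrt m\}&\text{for inner gaps}.\end{cases}$$

Then there is a random instance $(\widetilde f_i,\widetilde g_j)$, with objective $\Psi=\widetilde f\circ\widetilde g$, such that for an absolute constant $C$:

1. $\|\partial\widetilde g_j\|\le C$, $\|\widetilde g_j-\widetilde g\|\le CR$, and $\partial\widetilde g_j$ is $(C/M)$-Lipschitz in Frobenius norm. Also $\|\nabla\widetilde f_i\|\le CM$, and $\nabla\widetilde f_i$ is $C$-Lipschitz.
2. $\Psi(0)-\inf\Psi\le2M^2$.
3. Every algorithm following the schedule has $\|\nabla\Psi(\widetilde x)\|>1/12$ with probability at least $3/4$.

For a random sequence $z$, write $\|z\|_P^2=\sum_{p=0}^P\mathbb E\|z_p\|^2$. Put $(\delta z)_p=z_p-z_{p-1}$ for $p\ge1$ and $(\delta z)_0=0$. For an indexed family, the expectation includes an independent index.

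**Lemma 12 (Tracking).** Suppose all jobs meet their deadlines and every refresh has mean squared error at most $\sigma^2$. Then

$$\|\widehat v-\bar v\|_P\le33\|\delta v\|_P+\sigma\sqrt{P+1}.$$

### A.1 Proof of Theorem 7

We choose small constants $\alpha,\beta\in(0,1]$ at the end. Set

$$\kappa=\alpha/24,\qquad M=\kappa/\varepsilon,\qquad R=M\max\{1,\varepsilon\sqrt{\bar m}\},\qquad c=\kappa^4/2^{14}.$$

Take cuts attaining the capacity, and label each gap by an oracle attaining $\omega$. Consider a gap with $B$ calls of its type. Let $N\in\{\bar m,\bar n\}$ be the corresponding effective size, and put $\nu=\kappa^2N/256$.

Scan the gap. Cut at a round whenever including it would bring the count since the last cut above $\nu$. This gives $K'\le1+B/\nu$ subgaps, which keep the label and have counts $B'\le\nu$. By Cauchy–Schwarz and $N\ge1$,

$$\sum(1+\sqrt{B'})\le K'+\sqrt{K'B}\le1+\sqrt B+\frac B\nu+\frac B{\sqrt\nu}\le272\kappa^{-2}\bigl(1+\phi_N(B)\bigr).$$

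After refining all gaps, we have $k_\ell\le\max\{1,16\sqrt{B_\ell}\}$, so

$$3\sum_\ell k_\ell\le48\cdot272\,\kappa^{-2}\operatorname{cap}(a,b)\le M^2.$$

In particular $M\ge1$. Moreover, $k_\ell\le\max\{1,\kappa\sqrt N\}$ for the effective size $N$ of gap $\ell$. This gives the remaining hypotheses of Lemma 11.

Rescale its instance by

$$g_j(x)=\frac\beta M\widetilde g_j(Mx),\qquad f_i(y)=\frac\alpha{M^2}\widetilde f_i(My/\beta).$$

The two bounds on $g_j$ in Assumption 4 become $C\beta$. The two bounds on $f_i$ become $C\alpha/\beta$ and $C\alpha/\beta^2$. The inner variance is at most $C^2\beta^2R^2/M^2\le C^2\beta^2H_3$. Since $\Phi(x)=\alpha M^{-2}\Psi(Mx)$, the initial gap is at most $2\alpha$.

Choosing first $\beta$ and then $\alpha$ small ensures Assumptions 3–5. With probability at least $3/4$, the output has gradient norm above $\alpha/(12M)=2\varepsilon$. Averaging over the random instance yields a fixed instance with this property. ∎

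### A.2 Proof of Theorem 8

**(i) The groups contain enough calls.** Let $\operatorname{cap}_t$ be the capacity of the first $t$ rounds, so $\operatorname{cap}_0=1$ and $\tau_0=0$. For $s<t$, appending the cut $t+1$ to optimal cuts for the first $s$ rounds gives

$$\operatorname{cap}_t\le\operatorname{cap}_s+1+\omega((s+1,t]).$$

Thus the capacity increases by at most one per round, and $1+\Lambda k\le\operatorname{cap}_{\tau_k}<2+\Lambda k$. The union $I$ of any $h\ge1$ consecutive groups therefore satisfies

$$\omega(I)>\Lambda h-2\ge(4+48\sqrt\lambda)h.$$

This is a discrete form of Frostman's lemma.

We have $Q_g\le3\sqrt{\lambda\bar m}$. If $h\le Q_g$ and $a(I)<16h^2$, then $\phi_{\bar m}(a(I))<(4+48\sqrt\lambda)h$, a contradiction. So $a(I)\ge16h^2$ for $h\le Q_g$. Likewise, $b(I)\ge16h^2$ for $h\le Q_f$.

In particular, step $0$ fits in its groups. Since $\bar m\le\varepsilon^{-4}$, the algorithm needs $Q_g+Q_f+P=O(\varepsilon^{-2})$ groups. These exist when $C$ is large enough.

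**(ii) All deadlines are met.** The calls of a job are determined when it is released, so they may be made in any rounds of its window of steps $[r,r+h)$. Any two such windows are nested or disjoint.

Argue by induction on $h$. If the calls of a job were unfinished at its deadline, every call available to its oracle in that window would have served a job of length at most $h$ with window inside it. Here we take the first failure of length $h$. At most two trackers share an oracle, so those jobs require at most

$$2\sum_{2^j\le h}\frac h{2^j}\cdot4\cdot4^j<16h^2$$

calls. This contradicts (i).

**(iii) Estimation error.** Put $X=\|\delta x\|_P$ and $s=\varepsilon\sqrt{(P+1)/\lambda}$. The three kinds of refresh have root mean squared errors at most $\varepsilon/\sqrt\lambda$ times $1$, $M_f$ and $M_fM_g$, respectively. This includes step $0$, because the indices used for $F_0$ are independent of $w_0$.

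Let $e_1,e_2,e_3$ be the $\|\cdot\|_P$ norms of the sequences

$$y_p-g(x_p),\qquad w_p-\nabla f(y_{p-1}),\qquad F_p-\partial g(x_p)^\top w_{p-1}.$$

Projection does not increase the second error. Lemma 12 and the triangle inequality give

$$\begin{aligned}
e_1&\le33M_gX+s,&\|\delta y\|_P&\le M_gX+2e_1,\\
e_2&\le33L_f\|\delta y\|_P+M_fs,&\|\delta w\|_P&\le L_f\|\delta y\|_P+2e_2,\\
e_3&\le33\bigl(M_fL_gX+M_g\|\delta w\|_P\bigr)+M_fM_gs.
\end{aligned}$$

Compare $w_{p-1}$ successively with $w_p$, $\nabla f(y_{p-1})$, $\nabla f(y_p)$ and $\nabla f(g(x_p))$. This yields

$$\|F-\nabla\Phi(x)\|_P\le e_3+M_g\bigl(\|\delta w\|_P+e_2+L_f\|\delta y\|_P+L_fe_1\bigr)\le C_1(X+s), \tag{5}$$

where $C_1\ge1$ is a constant independent of $\eta,\lambda,P$. These norms are finite, since each $F_p$ is a fixed linear combination of vectors of norm at most $M_fM_g$.

**(iv) Descent.** Set $\eta=1/(2\max\{C_1,L_\Phi\})$ and $\lambda=4C_1^2$. Smoothness gives

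$$\Phi(x_{p+1})\le\Phi(x_p)-\frac\eta2\|\nabla\Phi(x_p)\|^2+\frac\eta2\|F_p-\nabla\Phi(x_p)\|^2-\frac\eta4\|F_p\|^2.$$

Sum over $p$, take expectations, and use (5) with $X\le\eta\|F\|_P$:

$$\|\nabla\Phi(x)\|_P^2\le\frac{2\Delta}\eta+2C_1^2s^2+\Bigl(2C_1^2\eta^2-\frac12\Bigr)\|F\|_P^2\le(P+1)\varepsilon^2.$$

Dividing by $P+1$ completes the proof. ∎

### A.3 Proof of Corollary 9

Cut either at every round or at the two rounds of each refresh. Since $\Pi\ge1$, the better choice gives $\operatorname{cap}(a,b)\le4E\Pi$.

Conversely, an interval $I$ contains at least $u=\lfloor|I|/2\rfloor$ consecutive inner rounds. If $u\le q$, then $a(I)=\Omega(uA)$, and concavity gives

$$\phi_{\bar m}(a(I))=\Omega\bigl((u/q)\,\phi_{\bar m}(qA)\bigr).$$

If $u>q$, then $I$ contains at least $u/(2q)$ inner refreshes, so $a(I)=\Omega((u/q)(qA+\bar m))$. The same bound follows from $\phi_{\bar m}(qA)\le2(qA+\bar m)/\sqrt{\bar m}$.

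The argument for the outer oracle is identical. Since $\Pi\le q$, we obtain $1+\omega(I)=\Omega((|I|+1)\Pi/q)$. For any cuts, $\sum_\ell(|I_\ell|+1)=2Eq+1$. Hence $\operatorname{cap}(a,b)=\Omega(E\Pi)$.

By Theorems 7 and 8, the least sufficient number of epochs is $\Theta(1+\varepsilon^{-2}/\Pi)$. Under (2), a finite-sum epoch contains $\Theta(N)$ calls, and

$$\Pi\asymp N^{3/8}+\varepsilon N^{3/4}=O(\sqrt N)=O(\varepsilon^{-2}).$$

An online epoch contains $\Theta(\varepsilon^{-2})$ calls, and $\Pi\asymp\varepsilon^{-3/4}$. Multiplying gives both claims. ∎

### A.4 Proof of Corollary 10

We treat $a$; the proof for $b$ is the same. Put $A_k=\sum_t\min\{a_t,k^2\}$, and apply the scan of §A.1 to the whole schedule with threshold $k^2$.

Each new cut, together with the preceding gap, contributes at least $k^2$ to $A_k$. So there are $K\le1+A_k/k^2$ gaps. Each has at most $k^2\le\bar m$ inner calls, and together they have at most $A_k$. Therefore

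$$\operatorname{cap}(a,b)\le K+2\sqrt{KA_k}\le1+2\sqrt{A_k}+3A_k/k.$$

For small $\varepsilon$, Theorem 7 forces $A_k=\Omega(\min\{\varepsilon^{-4},k\varepsilon^{-2}\})=\Omega(k\varepsilon^{-2})$.

For the ruler schedule, take an interval $I$ of length $u\ge1$. Let $h$ be the largest power of two not exceeding $\min\{u,\sqrt{\bar m}\}$. The interval contains at least $u/(2h)$ multiples of $h$, so

$$a(I)\ge uh/2\ge u\min\{u,\sqrt{\bar m}\}/4.$$

With the same bound for $b$, this gives $\omega(I)\ge u/4$. Hence $\operatorname{cap}(a,b)\ge T/4$, and Theorem 8 applies. Finally, $A_k\le\sum_{j\ge0}T2^{-j}\min\{4^j,k^2\}\le4Tk$. ∎

## B Detailed Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 11

In this proof, $C$ denotes absolute constants.

**(i) The objective.** Split $x$ into blocks $x_s\in\mathbb R^D$, each with a scale $r_s$. For each gap $\ell$ in order, create a *ramp* of blocks with scales $1,2,4,\dots,k_\ell$, followed by one block $s_\ell$ called its *lock*. There are three sets of locks:

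- $\mathcal O$: locks of outer gaps, with scale $k_\ell$;
- $\mathcal I$: locks of inner gaps with $k_\ell\le M$, with scale $k_\ell$;
- $\mathcal V$: locks of inner gaps with $k_\ell>M$, with scale $1$.

Thus $1\le r_s\le2r_{s-1}$ for $s\ge2$, and $s_K\le\sum_sr_s\le M^2$. For a lock $s=s_\ell$, write $k(s)=k_\ell=r_{s-1}$.

Each ramp block receives a uniformly random unit vector $u_s$. A lock with $k=k(s)$ receives a uniformly random orthonormal frame $e_{s,1},\dots,e_{s,k^2}$, and we set $u_s=k^{-1}\sum_ce_{s,c}$. Different blocks are independent.

Divide the indices of the lock's oracle into $k^2$ classes with probabilities $p_c\ge1/(2k^2)$. This is possible because there are at least $k^2$ indices; online, take indices uniform on $[0,1]$. For $i$ in class $c$, put $\xi_{s,i}=e_{s,c}/(kp_c)$. Then

$$\mathbb E_i\xi_{s,i}=u_s,\qquad\|\xi_{s,i}-u_s\|\le3k(s).$$

Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\chi=1-\Gamma$ and $\rho(y)=y/\sqrt{1+\|y\|^2}$. The first two derivatives of $\rho$ are bounded independently of $D$. Define

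$$\theta_s=\langle u_s,\rho(x_s/r_s)\rangle,\qquad\gamma_s=\Gamma(\theta_s),\qquad\gamma_0=1,$$

$$\Psi(x)=\sum_sr_s\Bigl[\tfrac12\sqrt{1+\|x_s/r_s\|^2}-\gamma_{s-1}(1+\theta_s)\Bigr]. \tag{6}$$

Since $0\le\gamma_{s-1}(1+\theta_s)\le2$, we have $\Psi(0)-\inf\Psi\le2\sum_sr_s$. This is claim 2.

**(ii) The gradient is large if $\theta_{s_K}<1/2$.** Let $s$ be the first block with $\theta=\theta_s<1/2$, so that $\gamma_{s-1}=1$. Put $z=\rho(x_s/r_s)$ and $\tau=\sqrt{1-\|z\|^2}$. Then

$$\nabla_{x_s}\Psi=\tfrac12z-c_s\tau(u_s-\theta z),\qquad c_s=1+\frac{r_{s+1}}{r_s}\Gamma'(\theta)(1+\theta_{s+1})\ge1,$$

with $c_s=1$ for the last block. Using $1-\theta^2\ge\tau^2$, we get

$$\begin{aligned}
\langle\nabla_{x_s}\Psi,z-u_s\rangle&=\tfrac12(1-\theta-\tau^2)+c_s\tau(1-\theta^2-\theta\tau^2)\\
&\ge\tfrac14-\tfrac12(\tau^2-\tau^3)\ge\tfrac14-\tfrac2{27}>\tfrac16.
\end{aligned}$$

As $\|z-u_s\|\le2$, it follows that $\|\nabla\Psi\|>1/12$.

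**(iii) The components.** Let $R_s=M$ for $s\in\mathcal O\cup\mathcal I$ and $R_s=R$ for $s\in\mathcal V$. In every case $k(s)\le R_s$. To limit the noise present at any one point, define

$$E_s=R_s^{-2}\sum_{e\ge s}r_e^2\gamma_e,\qquad\psi_s=\gamma_{s-1}\chi(E_s).$$

For $\mathcal L\in\{\mathcal O,\mathcal I\}$, set

$$Z_i^{\mathcal L}(x)=\sum_{s\in\mathcal L}\psi_sr_s\langle\xi_{s,i}-u_s,\rho(x_s/r_s)\rangle.$$

Also set

$$U(x)=(\gamma_{s-1}u_s)_{s\in\mathcal V},\qquad V_j(x)=\bigl(\psi_s(\xi_{s,j}-u_s)\bigr)_{s\in\mathcal V}.$$

Let $\pi(v)=\chi(\|v\|^2/4)v$. This map is the identity on the unit ball, and it and its first two derivatives are bounded independently of $D$. The components are

$$\widetilde g_j(x)=\Bigl(x,\ \ -\frac1M\Bigl[\sum_{s\in\mathcal I}r_s\gamma_{s-1}\theta_s+Z_j^{\mathcal I}(x)\Bigr],\ \ U(x)+V_j(x)\Bigr),$$

$$\widetilde f_i(x,z,v)=\Psi(x)+\sum_{s\in\mathcal I\cup\mathcal V}r_s\gamma_{s-1}\theta_s-Z_i^{\mathcal O}(x)+Mz-\sum_{s\in\mathcal V}\langle\pi(v_s),\rho(x_s)\rangle.$$

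The terms $Z$ and $V$ have mean zero, and $r_s=1$ on $\mathcal V$. Hence $\widetilde f\circ\widetilde g=\Psi$.

**(iv) Derivative bounds.** Expand (6) into terms of the three forms $\frac{r_s}2\sqrt{1+\|x_s/r_s\|^2}$, $r_s\gamma_{s-1}$ and $r_s\gamma_{s-1}\theta_s$. Each involves at most two adjacent blocks. Each has gradient and Hessian bounded by $C$, since $r_s\le2r_{s-1}$ and all scales are at least one.

Any subsum therefore has gradient at most $C\sqrt{s_K}\le CM$ and Hessian at most $C$. The same holds for the last sum in $\widetilde f_i$. The Jacobian of $U$ has disjoint rank-one blocks. It has norm at most $C$ and is $(C/M)$-Lipschitz in Frobenius norm, since $r_{s-1}>M$ on $\mathcal V$.

It remains to bound the noise. Fix $x$ and one of the three sets of locks, and let $R'$ be its common value of $R_s$. Call a lock in this set *active* if $E_s<1/2$. For inactive locks, $\psi_s$ and its derivatives vanish at $x$. If $s'$ is the first active lock, then

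$$\sum_{s\text{ active}}k(s)^2\gamma_{s-1}\le k(s')^2+R'^2E_{s'}\le2R'^2. \tag{7}$$

A nonnegative function $F$ with $L$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2LF$. We apply this to $\gamma_{s-1}$, whose Hessian is at most $C/k(s)^2$, and to $E_s$, whose block-diagonal Hessian is at most $C/R'^2$. For active $s$, it gives

$$\|\nabla\gamma_{s-1}\|\le\frac{C\sqrt{\gamma_{s-1}}}{k(s)},\qquad\|\nabla[\chi(E_s)]\|\le\frac C{R'},\qquad\|\nabla^2[\chi(E_s)]\|\le\frac C{R'^2}.$$

For a direction $h$, put

$$\mu_s=\|h_{s-1}\|+\|h_s\|+k(s)\sqrt{\gamma_{s-1}}\,\|h\|/R'.$$

By (7), $\sum_{s\text{ active}}\mu_s^2\le C\|h\|^2$. Write $D_h$ for the directional derivative. The product rule and $k(s)\le R'$ give

$$|\psi_s|\le\gamma_{s-1},\quad|D_h\psi_s|\le\frac{C\sqrt{\gamma_{s-1}}\,\mu_s}{k(s)},\quad|D_h^2\psi_s|\le\frac{C\mu_s^2}{k(s)^2},\quad\|\nabla^2\psi_s\,h\|\le\frac{C\mu_s}{k(s)^2}. \tag{8}$$

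The sums below range over active locks.

In $Z$, the factor multiplying $\psi_s$ and its first two directional derivatives are bounded by $Ck(s)^2$, $Ck(s)\|h_s\|$ and $C\|h_s\|^2$. Thus (7), (8) and Cauchy–Schwarz yield

$$|Z|\le CM^2,\qquad|D_hZ|\le C\sum_sk(s)\sqrt{\gamma_{s-1}}\,\mu_s\le CM\|h\|,\qquad|D_h^2Z|\le C\sum_s\mu_s^2\le C\|h\|^2.$$

For $V_j$, the same bounds give $\|V_j\|\le CR$ and $\|D_hV_j\|^2\le C\sum_s\mu_s^2\le C\|h\|^2$. The row blocks of $D_h\partial V_j$ are $(\xi_{s,j}-u_s)(\nabla^2\psi_s\,h)^\top$. Since $k(s)>M$ on $\mathcal V$,

$$\|D_h\partial V_j\|_F^2\le C\sum_s\mu_s^2/k(s)^2\le C\|h\|^2/M^2.$$

The middle coordinate of $\widetilde g_j$ is scalar, so its Jacobian has equal operator and Frobenius norms. Together with $M\le R$, these estimates prove claim 1.

**(v) The locks stay hidden.** Let phase $\ell$ consist of the rounds $t_{\ell-1}<t\le t_\ell$. Regard the output as a query in round $T+1$. Call a query in phase $\ell$ *safe* if its $x$-argument satisfies $\theta_e\le1/4$ for all $e\ge s=s_\ell$.

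At a safe query, $\gamma_e$ and $\nabla\gamma_e$ vanish for all $e\ge s$. The answer is therefore unchanged if we replace those functions by zero. Define a simulated oracle that makes this replacement throughout phase $\ell$, whether or not the query is safe.

After the replacement, no random vector from a block beyond $s$ appears, and $\psi_s=\gamma_{s-1}$. The frame of $s$ appears only in the oracle labelling gap $\ell$, through

$$r_s\gamma_{s-1}\langle\xi_{s,i},\rho(x_s/r_s)\rangle\quad(s\in\mathcal O\cup\mathcal I),\qquad\text{or}\qquad\gamma_{s-1}\xi_{s,j}\quad(s\in\mathcal V).$$

So a simulated call of that type uses one vector of this frame, and a call of the other type uses none.

In the simulation, reveal all random vectors of blocks before $s$ at the start of the phase. Reveal a vector of frame $s$ whenever an answer uses it. Every query in the phase is then chosen with at most $B_\ell$ vectors of this frame revealed, because answers from round $t_\ell$ arrive too late. Nothing from later blocks has been revealed.

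Condition on the algorithm's randomness and everything revealed before a query. For $e\ge s$, the revealed part of $u_e$ has norm at most $\sqrt{B_\ell}/k_\ell\le1/8$. The remaining part has norm at most one. Its distribution is rotation invariant on the orthogonal complement of that block's revealed vectors.

For $D\ge2\max_\ell k_\ell^2$, this complement has dimension at least $D/2$. The inner product of the remaining part with $\rho(x_e/r_e)$ thus has second moment at most $2/D$. By Chebyshev's inequality, $\mathbb P(\theta_e>1/4)\le128/D$.

Take also $D\ge512\,s_K\bigl(1+\sum_t(a_t+b_t)\bigr)$. By a union bound, all simulated queries are safe with probability at least $3/4$. On that event, induction over the rounds shows that the real and simulated runs coincide. The output then has $\theta_{s_K}\le1/4$, and (ii) proves claim 3. ∎

### B.2 Proof of Lemma 12

**(i) A square-function inequality.** Let $(z_p)_{p\in\mathbb Z}$ be a finitely supported sequence of vectors, and put $X^2=\sum_p\|z_p\|^2$. Let $\alpha_I$ be its average over the dyadic interval $I$. We claim that

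$$\sum_I|I|\,\|\alpha_I-\alpha_{I^*}\|^2\le64X^2. \tag{9}$$

Write $G$ for the parent of $I$, and put $d_I=\alpha_I-\alpha_G$. Averaging over dyadic intervals of successive lengths gives nested orthogonal projections. Hence $\sum_I|I|\|d_I\|^2\le X^2$.

Let $I^-$ be the left neighbor of $I$ of the same length, and put $Y^2=\sum_I|I|\|\alpha_I-\alpha_{I^-}\|^2$. This is finite by finite support. We have

$$\alpha_I-\alpha_{I^-}=d_I-d_{I^-}+\mathbf 1\{I\text{ is a left child}\}(\alpha_G-\alpha_{G^-}).$$

Each parent has one left child, of half its length. The triangle inequality therefore gives $Y\le2X+Y/\sqrt2$, so $Y\le7X$. Finally, $\alpha_I-\alpha_{I^*}=d_I+(\alpha_G-\alpha_{G^-})$. The square root of the left side of (9) is thus at most $X+Y\le8X$.

**(ii) Sampling errors.** Let $\zeta_I$ be the sample average in (3) minus its conditional mean. The vectors being averaged are determined before $\mathcal S_I$ is drawn. Ordered by when their indices are drawn, the $\zeta_I$ are martingale differences. They are therefore orthogonal in $L^2$, even though jobs overlap in time.

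For each index $i$, apply (i) to $z_p=v_i(p)-v_i(p-1)$ for $1\le p\le P$, extended by zero. The summand in (3) equals $|I|(\alpha_I-\alpha_{I^*})$ when $|I|<Q/2$. It equals $|I|\alpha_I$ when $|I|=Q/2$, and at that single length Jensen's inequality gives $\sum_I|I|\|\alpha_I\|^2\le X^2$.

Each job uses $|I|^2$ samples. Summing over $I\subset(0,P]$ with $|I|<Q$, we obtain

$$\sum_I|I|\,\mathbb E\|\zeta_I\|^2\le65\|\delta v\|_P^2. \tag{10}$$

**(iii) Propagation.** The error of $\widehat A(I)$ is $\zeta_I$ plus half the error of $\widehat A(I^*)$, when the latter is used. So the error in (4), apart from the refresh error, is $\sum_Ic_I(p)\zeta_I$ with deterministic coefficients. A tile of $W(p)$ contributes $2^{-e}$ to $c_I(p)$ if $e\ge0$ applications of the star operation take it to $I$.

Let $h=2^j$ with $j<J$. By definition, $r_{j+1}(p)>p+1-4h$, and $r_j(p)\le p+1-h$ unless $r_j(p)=0$. Hence $W(p)$ has at most two tiles of each length, and

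$$c_I(p)\le2\sum_{e\ge0}2^{-e}=4.$$

The same inequalities show that $(r-h,r]\in W(p)$ only if $r+h-1\le p<r+3h-1$. A tile of length $h$ is therefore used at most $2h$ times. At most $2^e$ intervals reach $I$ after $e$ stars, and each has length $2^{-e}|I|$. It follows that

$$\sum_pc_I(p)\le\sum_{e\ge0}2^e\cdot2^{-e}\cdot2^{1-e}|I|=4|I|,\qquad\text{so}\qquad\sum_pc_I(p)^2\le16|I|.$$

By orthogonality and (10), the sampling errors have $\|\cdot\|_P$ norm at most $\sqrt{16\cdot65}\,\|\delta v\|_P\le33\|\delta v\|_P$. The refresh errors add at most $\sigma\sqrt{P+1}$. ∎
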